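\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumptions}
\numberwithin{equation}{section}

\title[Networks for the fractional Laplacian under a Hardy inequality]{Deep neural networks for the fractional Laplacian under a Hardy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35R11, Secondary: 60G52, 65C05, 68T07}
\keywords{Deep neural networks, fractional Laplacian, Hardy inequality, walk-on-spheres}

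\begin{document}

\begin{abstract}
Valenzuela studied the approximation of the Dirichlet problem for $(-\Delta)^{\alpha/2}$ by ReLU networks, for $\alpha\in(1,2)$ and in $L^q$ with $q<2$. We treat every $\alpha\in(0,2]$ and every $q<\infty$, and our only geometric hypothesis on the bounded domain is a Hardy inequality. If the data have networks of size $\eps^{-a}$ and the distance function has networks of polylogarithmic size, then the solution has networks of size $\eps^{-\max\{2,a\}}$, up to a factor polynomial in the dimension, in the Hardy constant and in $\log(1/\eps)$. The approximation is also uniform outside a boundary layer of width $\eta$, at a cost polynomial in $\log(1/\eta)$.

\medskip

This covers Lipschitz domains, where the mean number of steps of the walk-on-spheres can be exponential in the dimension. For $\alpha<2$ the approximation is uniform up to the boundary on convex and exterior ball domains. Two exponential lower bounds show that the Hardy hypothesis cannot be dropped, and that the layer cannot be removed on Lipschitz domains.
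\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Deep neural networks (DNNs) are said to overcome the \emph{curse of dimensionality} for a problem in $\R^d$ if accuracy $\eps$ is reached with a number of parameters polynomial in $d$ and $1/\eps$. Grohs and Herrmann \cite{GH} proved a result of this kind for the Poisson equation on convex domains, in $L^2$, by emulating the walk-on-spheres (WoS) algorithm. Beznea, C\^impean, Lupa\c scu-Stamate, Popescu and Zarnescu \cite{BCLPZ} obtained the uniform norm under an exterior ball condition. Kleinberg and Kruse \cite{KK} added drift and killing on convex domains.

For the fractional Laplacian, the closest result is Valenzuela's \cite[Theorem 1.1]{V}, which builds on the WoS of Kyprianou, Osojnik and Shardlow \cite{KOS}. It concerns $\alpha\in(1,2)$ and errors in $L^q(D)$ with $q<\alpha/p<2$, where $p>1$ is a growth exponent for the exterior data. Its proof dominates the number $N$ of steps of the walk by a geometric variable with parameter $\widetilde p$, and its constants contain powers of $1/\widetilde p$. The later works \cite{V2,GQSWZ} develop numerical methods.

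We remove the restrictions on $\alpha$ and $q$ and lower the exponent of $1/\eps$. We also replace the bound on $N$ by a Hardy inequality, which is a weaker requirement. This allows re-entrant corners, which the polynomial bounds of \cite{GH,BCLPZ,KK} exclude even for the Laplacian.

\subsection{Setting}
Let $d\ge2$ and $\alpha\in(0,2]$, and let $D\subset\R^d$ be nonempty, bounded and open. We consider
\begin{equation}\label{pde}
(-\Delta)^{\alpha/2}u=f\quad\text{in }D,\qquad u=g\quad\text{in }D^c.
\end{equation}
Let $X$ be the L\'evy process with $\E_0e^{i\xi\cdot X_t}=e^{-t|\xi|^\alpha}$, and put $\sigma_U=\inf\{t\ge0:X_t\notin U\}$. As in \cite{KOS,V}, the solution of \eqref{pde} is the function
\begin{equation}\label{sol}
u(x)=u_g(x)+u_f(x):=\E_x\big[g(X_{\sigma_D})\big]+\E_x\Big[\int_0^{\sigma_D}f(X_t)\,dt\Big],\qquad x\in\R^d .
\end{equation}
We write
\[
\delta(x)=\dist(x,D^c),\qquad w(x)=\E_x[\sigma_D],\qquad \ell(t)=\log(e/t).
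\]
The number of parameters of a fully connected ReLU DNN $\Phi$ is $\cP(\Phi)$, and $\Phi(x)$ is its realization at $x$; see Section \ref{S:DNN}.

Fix exponents $p\in[0,\alpha)$, $a>0$ and $b\ge1$. All other quantities are controlled by one number $K\ge2$, which should be thought of as a power of $d$.

\begin{ass}\label{A}
We have $D\subset B(0,K)$, $|f|\le K$ on $D$, and $|g(z)|\le K(1+|z|)^p$ on $D^c$. For each $t\in(0,1]$ there are DNNs $\Phi^t_{\dist},\Phi^t_f,\Phi^t_g$ with
\[
\cP(\Phi^t_{\dist})\le K\ell(t)^b,\qquad \cP(\Phi^t_f)\le Kt^{-a},\qquad \cP(\Phi^t_g)\le Kt^{-a},
\]
such that
\begin{align}
|\Phi^t_{\dist}(x)-\delta(x)|&\le t &&\text{for }x\in\R^d,\tag{HD}\label{HD}\\
|\Phi^t_f(x)-f(x)|&\le t &&\text{for }x\in D,\tag{Hf}\label{Hf}\\
|\Phi^t_g(y)-g(z)|&\le t(1+|z|)^p &&\text{for }z\in D^c,\ |y-z|\le e^{-K\ell(t)^b}.\tag{Hg}\label{Hg}
\end{align}
\end{ass}

The \emph{Hardy constant} $\cH(D)\in(0,\infty]$ is the least constant such that
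\begin{equation}\label{hardy}
\int_D\frac{v^2}{\delta^\alpha}\,dx\le\cH(D)\,\cE(v),\qquad \cE(v):=\int_{\R^d}|\xi|^\alpha|\widehat v(\xi)|^2d\xi,\qquad v\in C_c^\infty(D).
\end{equation}
Our main result is as follows.

\begin{thm}\label{Main}
Let $\alpha\in(0,2]$. There is $C=C(\alpha,p,a,b)$ with the following property. Suppose that Assumptions \ref{A} hold and that $\cH(D)\le K$. Let $\eps\in(0,1)$, and put
\[
P_\eps=\big(dK\ell(\eps)\big)^C\,\eps^{-\max\{2,a\}}.
\]
\begin{enumerate}
\item Approximation in $L^q$: for each $q\in[1,\infty)$ there is a DNN $\Psi$ with
\[
\Big(\frac1{|D|}\int_D|u-\Psi|^q\,dx\Big)^{1/q}\le\eps,\qquad \cP(\Psi)\le q^CP_\eps .
\]
\item Uniform approximation outside a layer: for each $\eta\in(0,1)$ there is a DNN $\Psi$ with
\[
|u(x)-\Psi(x)|\le\eps\quad\text{whenever }\delta(x)\ge\eta,\qquad \cP(\Psi)\le\ell(\eta)^CP_\eps .
\]
\item Uniform approximation up to the boundary: if also $w\le K\delta^{1/K}$, there is a DNN $\Psi$ with
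\[
\sup_{\overline D}|u-\Psi|\le\eps,\qquad \cP(\Psi)\le P_\eps .
\]
\end{enumerate}
\end{thm}

To use the theorem one needs Hardy constants that are polynomial in $d$. For $L\ge1$, call $D$ \emph{$L$-Lipschitz} if for each $z\in\partial D$ there is a unit vector $e$ such that
\begin{equation}\label{lip}
B(y+te,t/L)\subset D^c\qquad\text{for all }y\in\partial D\cap B(z,1/L),\ 0<t\le1/L .
\end{equation}
If $D$ is the region above an $L_0$-Lipschitz graph in the ball of radius $r_0$ around each boundary point, then \eqref{lip} holds with $L=\max\{3/r_0,1+L_0\}$. Let $N$ be the number of steps that the WoS with maximal balls takes to leave $D$.

\begin{thm}\label{Geo}
Let $D\subset B(0,R)$ with $R\ge1$. The following hold with $C=C(\alpha)$.
\begin{enumerate}
\item If $\alpha\in(0,2]$ and $D$ is $L$-Lipschitz, then $\cH(D)\le C(L^2R\sqrt d)^\alpha$.
\item Let $\alpha\in(0,2)$, and let one of the following hold:
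\begin{itemize}
\item $D$ is convex, and $M=1$;
\item $D$ has an exterior ball of radius $\varrho$ at each boundary point, and $M=1+(R\sqrt d/\varrho)^\alpha$;
\item $M=\sup_{x\in D}\E_x[N]$ is finite.
\end{itemize}
Then $\cH(D)\le CM$, and $w\le K\delta^{1/K}$ for every $K\ge C(dM+R^\alpha)$.
\end{enumerate}
\end{thm}

The last theorem shows that neither the hypothesis on $\cH(D)$ nor the extra hypothesis in Theorem \ref{Main}(3) can be deleted.

\begin{thm}\label{Lower}
Let $\alpha\in(0,2)$, $f=1$ and $g=0$. There are $c,C>0$ such that, for all large $d$, there are domains $D',D''\subset\R^d$ which satisfy Assumptions \ref{A} with $K=d^C$, $b=C$ and have the following properties.
\begin{enumerate}
\item For $D=D'$, every DNN with $|D|^{-1}\int_D|u-\Psi|\,dx\le d^{-C}$ has $\cP(\Psi)\ge e^{cd}$.
\item $D''$ is $24$-Lipschitz and lies in $B(0,6)$. For $D=D''$, every DNN with $\sup_D|u-\Psi|\le d^{-C}$ has $\cP(\Psi)\ge e^{cd}$.
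\end{enumerate}
\end{thm}

\subsection{Idea of the proof}
As in \cite{BCLPZ}, we run a WoS whose radius is itself a network, for a fixed number $n$ of steps. The resulting bias is controlled by the mean time that $X$ still spends in $D$ after step $n$. The central estimate, Theorem \ref{Walk}, bounds this time.

Hardy's inequality enters twice. It shows that removing a layer of width $h$ changes the exit time by a small power of $h$, on average over the starting point. It also gives an averaged exponential tail for the clock $\int\delta(X_t)^{-\alpha}dt$, which counts the steps. Passing from averages to a given starting point $x$ costs a factor $(2K/\delta(x))^d$. This factor is exponential in $d$, but only its logarithm enters $n$ and $\log(1/h)$.

We then average over independent walks. A change of measure that does not depend on $x$ makes the samples bounded, so the heavy tails of $X$ impose no restriction on $\alpha$ or $q$.

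\subsection{Discussion}
We first compare Theorem \ref{Main} with \cite[Theorem 1.1]{V}.
\begin{enumerate}
\item The domination used in \cite{V} gives $\sup_x\E_x[N]\le1/\widetilde p$. By Theorem \ref{Geo}(2), under Assumptions \ref{A} it already yields uniform approximation on $\overline D$, with size polynomial in $1/\widetilde p$.
\item The Hardy hypothesis is strictly weaker. The three theorems together force $\sup_x\E_x[N]$ to be exponentially large on $D''$, while $\cH(D'')\le Cd^{\alpha/2}$.
\item The exponent of $1/\eps$ obtained in \cite[Section 8]{V} is $a+\frac s{s-1}(2+2a+ap)$ with $1<s<\alpha/p$, which exceeds $7a+4$. Ours is $\max\{2,a\}$. Our size bound does not involve $|D|$. For the unnormalized $L^q$ norm, apply the theorem with $\eps\min\{1,|D|^{-1/q}\}$.
\item We assume no Lipschitz bound on $f$ or $\Phi_f^t$, and no network for $s\mapsto s^\alpha$.
\item Our hypotheses count all parameters of the data networks, and not only their widths. They ask more than \cite{V} in two further respects. First, \eqref{HD} is imposed outside $D$ too, so that the network can detect that the walk has left. It suffices to have it on $[-K,K]^d$, since $\delta$ is unchanged by projection onto this cube. Second, \eqref{Hg} is imposed on a very thin collar of $D^c$. After enlarging $K$, this follows from accuracy on $D^c$ if $\Phi^t_g$ has Lipschitz constant at most $e^{K\ell(t)^b}$. On convex domains containing $B(0,1/K)$, with Lipschitz $g$ and $p\ge1$, both requirements are automatic (Proposition \ref{Convex}).
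\end{enumerate}
We have not optimized $C$, and we do not claim that the exponent $2$ is optimal.

Several ingredients come from earlier work. Davies \cite{Da} derived boundary decay and rates of domain approximation from Hardy's inequality for second order operators. Step 1 in the proof of Theorem \ref{Walk} is a nonlocal version of his weighted argument. Counting WoS steps by a time change goes back to Motoo \cite{Mo}; see \cite{BB} for rough domains in fixed dimension. Hoeffding's inequality on a fine grid is used in \cite{BCLPZ}. The telescoping over accuracies is the multilevel method of Heinrich \cite{He} and Giles \cite{Gi}, which Shardlow \cite{Sh} applied to the fractional WoS. Fractional Hardy inequalities on Lipschitz domains are known \cite{Dy}, as is their reduction to lines \cite{LS}. The point of Theorem \ref{Geo} is the dependence on $d$.

\section{Preliminaries}

\subsection{Notation}
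The letters $c,C$ denote positive constants that depend only on $\alpha,p,a,b$ and may change from line to line. In Section \ref{S:Walk} and in the proof of Theorem \ref{Geo} they depend only on $\alpha$. Balls are open, the Fourier transform is unitary, and $\clip_M(s)=\max\{-M,\min\{M,s\}\}$.

\subsection{Stable processes}
Under $\PP_0$ put $\zeta=\sigma_{B(0,1)}$ and $Y=X_\zeta$. The law of $Y$ is rotation invariant, $|Y|\ge1$, and for $0\le\beta<\alpha$ the moment $\E|Y|^\beta$ is finite and independent of $d$. For $\alpha<2$ this follows from the exit law in \cite{BGR}, see \cite[Section 4]{V}. For $\alpha=2$ we have $|Y|=1$.

Getoor's formula \cite{Ge} states that
\[
\E_x[\sigma_{B(0,R)}]=\kappa\,(R^2-|x|^2)_+^{\alpha/2},\qquad \kappa=\frac{\Gamma(d/2)}{2^\alpha\,\Gamma(1+\alpha/2)\,\Gamma((d+\alpha)/2)} .
\]
Since $\frac12x^s\le\Gamma(x+s)/\Gamma(x)\le x^s$ for $x\ge1$ and $0\le s\le1$,
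\begin{equation}\label{kappa}
(2d)^{-\alpha/2}\le\kappa\le3(2d)^{-\alpha/2}.
\end{equation}
The Markov property gives $\E_x[\sigma_U^k]\le k!\,(\sup_y\E_y\sigma_U)^k$. Hence, for $D\subset B(0,R)$,
\begin{equation}\label{moments}
w\le\kappa R^\alpha,\qquad \E_x[\sigma_D^2]\le2\kappa^2R^{2\alpha},\qquad \E e^{\zeta/2\kappa}\le2,\qquad \E e^{-\zeta/2\kappa}\le\tfrac34 .
\end{equation}
The last bound uses $e^{-s}\le1-s+s^2/2$.

For $\alpha<2$ the L\'evy measure of $X$ has density
\[
\nu(z)=c_{d,\alpha}|z|^{-d-\alpha},\qquad c_{d,\alpha}=\frac{2^\alpha\Gamma((d+\alpha)/2)}{\pi^{d/2}|\Gamma(-\alpha/2)|}.
\]
We write $\nu$ for the measure as well. For a unit vector $e$, the law of $X\cdot e$ does not depend on $d$. Thus
\begin{equation}\label{nu}
c_{d,\alpha}|\mathbb S^{d-1}|\le Cd^{\alpha/2},\qquad \nu(\{z:z\cdot e\ge s\})=\alpha^{-1}c_{1,\alpha}\,s^{-\alpha}.
\end{equation}

\begin{lem}\label{Exit}
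Let $D\subset B(0,K)$, $0\le\beta<\alpha$ and $h>0$. Then
\[
\E_x(1+|X_{\sigma_D}|)^\beta\le(4K)^\beta\,\E|Y|^\beta\quad(|x|<2K),\qquad
\PP_x(|X_{\sigma_D}-x|>h)\le4dh^{-\alpha}w(x)\quad(x\in\R^d).
\]
\end{lem}
\begin{proof}
Both bounds are trivial for $x\notin D$. For $x\in D$ we have $D\subset B(x,2K)$. Hence $|X_{\sigma_D}-x|\le|X_{\sigma_{B(x,2K)}}-x|$, and the latter has the law of $2K|Y|$. This gives the first bound.

The function $\varphi(z)=e^{-|z-x|^2/h^2}$ equals $\E e^{i\xi\cdot(z-x)}$, where $\xi$ is a centered Gaussian vector with covariance $2h^{-2}I$. So $|(-\Delta)^{\alpha/2}\varphi|\le\E|\xi|^\alpha\le2dh^{-\alpha}$. Dynkin's formula gives $\E_x[1-\varphi(X_{\sigma_D})]\le2dh^{-\alpha}w(x)$, and $1-\varphi\ge1/2$ outside $B(x,h)$.
\end{proof}

\begin{lem}\label{Average}
Let $s>0$, and let $S$ be independent of $Y$ with $\PP(S\le t)=(t/s)^d$ for $0\le t\le s$. Given $|Y|$, the vector $SY$ is uniform on $B(0,s|Y|)$. In particular, for Borel $v\ge0$,
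\[
\E\,v(x+SY)\le|B(0,s)|^{-1}\int_{\R^d}v\,dy .
\]
\end{lem}
\begin{proof}
The vector $SY/|Y|$ is uniform on $B(0,s)$ and independent of $|Y|$, and $|Y|\ge1$.
\end{proof}

\subsection{The Dirichlet form}
For $\alpha=2$ we have $\cE(v)=\int|\nabla v|^2$. For $\alpha<2$,
\[
\cE(v)=\frac12\iint(v(x)-v(y))^2\nu(x-y)\,dx\,dy,
\]
and therefore
\begin{equation}\label{killing}
\cE(v)\ge\int_Uv(x)^2\,\nu(U^c-x)\,dx\qquad\text{if $v=0$ outside $U$.}
\end{equation}
For bounded open $U$, let $\cF_U$ be the closure of $C_c^\infty(U)$ in $H^{\alpha/2}(\R^d)$. It contains the elements of $H^{\alpha/2}$ with compact support in $U$, and it is stable under multiplication by bounded Lipschitz functions. By Fatou's lemma, \eqref{hardy} holds on $\cF_D$.

The Green operator $G_U\varphi(x)=\E_x\int_0^{\sigma_U}\varphi(X_t)\,dt$ has a symmetric nonnegative kernel. The process killed outside $U$ has Dirichlet form $(\cE,\cF_U)$ \cite[Section 4.4]{FOT}, so
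\begin{equation}\label{green}
G_U\varphi\in\cF_U,\qquad \cE(G_U\varphi,v)=\int_U\varphi v\,dx\qquad\text{for }\varphi\in L^2(U),\ v\in\cF_U .
\end{equation}
The next lemma is well known; see \cite{SV}.

\begin{lem}\label{Schur}
Let $V\ge0$ be continuous on $D$ with $G_DV\le M$. Then $\int Vv^2\le M\cE(v)$ for all $v\in C_c^\infty(D)$.
\end{lem}
\begin{proof}
By symmetry of the kernel and $2v(x)v(y)\le v(x)^2+v(y)^2$,
\[
\cE(G_D(Vv))=\int Vv\,G_D(Vv)\le M\int Vv^2.
\]
Hence $\int Vv^2=\cE(G_D(Vv),v)\le(M\int Vv^2)^{1/2}\cE(v)^{1/2}$.
\end{proof}

\section{Deep Neural Networks}\label{S:DNN}

\subsection{Setting}
We use the model of \cite{V}. A DNN $\Phi$ is a sequence of affine maps $\R^{k_{i-1}}\to\R^{k_i}$, $1\le i\le H+1$, with $H\ge1$. Its realization is their composition, with $s\mapsto s_+$ applied to each coordinate between consecutive maps. Its number of parameters is
\[
\cP(\Phi)=\sum_{i=1}^{H+1}k_i(k_{i-1}+1).
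\]
The absolute value, $\clip_M$, and the maximum and minimum of two numbers are DNNs of bounded size. A \emph{random DNN} has fixed layer dimensions and random weights.

\subsection{Operations}
Running networks one after another keeps the count of parameters additive.

\begin{lem}\label{Program}
Let a register $y\in\R^k$ be initialized as an affine function of $x\in\R^d$, where $d\le k$. For $i=1,\dots,m$, replace $y$ by $A_i(y,\Phi_i(A_i'y))$, where $A_i,A'_i$ are affine and $\Phi_i$ is a DNN. Then any list of distinct coordinates of the final register is realized, as a function of $x$, by a DNN with at most $Ck^2\sum_i\cP(\Phi_i)$ parameters.
\end{lem}
\begin{proof}
Carry $y$ through the hidden layers of each $\Phi_i$ as $(y_+,(-y)_+)$. Between consecutive networks insert one layer of $2k$ neurons that holds the register in this form. The bound follows from
$(k_j+2k)(k_{j-1}+2k+1)\le(2k+1)^2k_j(k_{j-1}+1)$.
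\end{proof}

We always take $k\le Cd$, and we nest this lemma a bounded number of times. The next lemma replaces approximate powers and products by an exact identity in expectation.

\begin{lem}\label{Product}
There is a random DNN $\Pi$ with $\cP(\Pi)\le C$ such that $|\Pi(s,z)|\le8$ and $\E\,\Pi(s,z)=s^\alpha z$ for all $s\in[0,1]$, $z\in[-1,1]$.
\end{lem}
\begin{proof}
Take independent $S$ and $U$, with $\PP(S\le t)=t^\alpha$ on $[0,1]$ and $U$ uniform on $[-2,2]$. Put $\vartheta(s)=\min\{1,(s/S-1)_+\}$. A change of variables gives $\E\vartheta(s)=ms^\alpha$, where $m=\E\vartheta(1)\ge\PP(S\le1/2)\ge1/4$. Also $\E|y-U|=1+y^2/4$ for $|y|\le2$. So we may take
\[
\Pi(s,z)=m^{-1}\big(|\vartheta(s)+z-U|-|\vartheta(s)-z-U|\big).\qedhere
\]
\end{proof}

Medians are used in \cite{LSYZ} to repair the transition regions of a quantizer. The version with $2d+1$ diagonal shifts below is taken from \cite{HK,Na}.

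\begin{lem}\label{Median}
Let $\Xi$ be a real valued DNN on $\R^d$ and $\tau\in(0,1)$. There is a DNN $\Psi$ with $\cP(\Psi)\le(dK\ell(\tau))^C\cP(\Xi)$ such that, for $|x|\le K$, the value $\Psi(x)$ lies in the convex hull of
\[
\{\Xi(y):y\in\tau\mathbb Z^d,\ |y-x|\le\tau\sqrt d\}.
\]
\end{lem}
\begin{proof}
Put $m=2d+1$, and let $k$ be the least integer with $2^k>K/\tau+1$. Suppose that $s\in[0,2^{k+1})$ has fractional part less than $1-1/m$. The updates
\[
s\leftarrow s-2^j\min\{1,(1+m(s-2^j))_+\},\qquad j=k,\dots,0,
\]
remove its binary digits and leave its fractional part. After a shift by $2^k$, we obtain a DNN of size $Ck$ that equals $\lfloor s\rfloor$ whenever $|s|<2^k$ and $s-\lfloor s\rfloor<1-1/m$.

For $0\le i<m$, apply this DNN to each coordinate of $x/\tau+(i/m)(1,\dots,1)$, multiply by $\tau$, and evaluate $\Xi$. Each coordinate violates the condition on the fractional part for exactly one $i$. So at least $d+1$ of the $m$ values belong to the displayed set. Let $\Psi(x)$ be their median, which is computed with $Cd^2$ maxima and minima.
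\end{proof}

\section{Walk-on-spheres Processes under a Hardy inequality}\label{S:Walk}

Let $r:\R^d\to[0,\infty)$ be Borel. Define $\cI(0)=0$ and
\[
\cI(n+1)=\inf\{t\ge\cI(n):|X_t-X_{\cI(n)}|\ge r(X_{\cI(n)})\}.
\]
By scaling and the strong Markov property, $(X_{\cI(n)})_n$ has under $\PP_x$ the law of the \emph{WoS with radius $r$},
\begin{equation}\label{wos}
\rho^x_0=x,\qquad \rho^x_n=\rho^x_{n-1}+r(\rho^x_{n-1})Y_n,
\end{equation}
where the $Y_n$ are independent copies of $Y$. For $r=\delta$ we put $N=\inf\{n:X_{\cI(n)}\notin D\}$.

For $h\ge0$ let $D_h=\{\delta>h\}$. We call $r$ \emph{$h$-admissible} if $r\le\delta$ everywhere and $r\ge\delta/2$ on $D_h$. In that case the walk stops moving once it leaves $D$, and $\cI(n)\le\sigma_D$. The \emph{residual time} is
\[
T_n(x):=\E_x[\sigma_D-\cI(n)]=\E_x[w(X_{\cI(n)})]\le w(x).
\]

\begin{thm}\label{Walk}
Let $D\subset B(0,R)$ and $\max\{1,d^{\alpha/2}\cH(D)\}\le\Lambda<\infty$. If $x\in D$, $0<h\le\delta(x)/2$ and $r$ is $h$-admissible, then for all $n\ge0$
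\[
T_n(x)\le C\Lambda R^\alpha\Big(\frac{2R}{\delta(x)}\Big)^d\Big(e^{-n/(200\Lambda)}+(h/R)^{c/\sqrt\Lambda}\Big).
\]
\end{thm}

\begin{proof}
Put $H=\Lambda d^{-\alpha/2}$, so that $\cH(D)\le H\le\Lambda$.

\medskip\noindent
{\bf Step 1. A weighted energy estimate.} Let $0<\gamma\le\alpha/8$, and put
\[
\phi=\Big(\frac{2h}{\max\{\delta,2h\}}\Big)^\gamma,\qquad\psi=w\phi .
\]
The function $\phi$ is bounded and Lipschitz, and $w=G_D1$. So $\psi$ and $w\phi^2$ belong to $\cF_D$. Expanding the square and using \eqref{green},
\begin{equation}\label{ims}
\cE(\psi)=\cE(w,w\phi^2)+\mathcal J=\int_D\psi\phi\,dx+\mathcal J,
\end{equation}
where $\mathcal J=\int w^2|\nabla\phi|^2$ for $\alpha=2$, and
\[
\mathcal J=\frac12\iint_{D\times D}w(x)w(y)(\phi(x)-\phi(y))^2\nu(x-y)\,dx\,dy\qquad\text{for }\alpha<2.
\]
We claim that
\begin{equation}\label{J}
\mathcal J\le C\gamma^2d^{\alpha/2}\int_D\psi^2\delta^{-\alpha}\,dx .
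\end{equation}
For $\alpha=2$ this follows from $|\nabla\phi|\le\gamma\phi/\delta$. For $\alpha<2$, take any $x,y\in D$ and put $s=\delta(y)/\delta(x)$. Then $|\log(\phi(x)/\phi(y))|\le\gamma|\log s|$. Since $4\sinh^2(z/2)\le z^2e^{|z|}$,
\[
\frac{(\phi(x)-\phi(y))^2}{\phi(x)\phi(y)}\le\gamma^2(\log s)^2\max\{s,1/s\}^{\alpha/8}.
\]
The right side is symmetric in $x,y$. Also $2\psi(x)\psi(y)\le s^{\alpha/2}\psi(x)^2+s^{-\alpha/2}\psi(y)^2$. Therefore
\[
\mathcal J\le\frac{\gamma^2}2\int_D\psi(x)^2\int_Ds^{\alpha/2}(\log s)^2\max\{s,1/s\}^{\alpha/8}\,\nu(x-y)\,dy\,dx .
\]
The function of $s$ in the inner integral is at most $C\min\{|s-1|^2,|s-1|^{3\alpha/4}\}$, as one checks near $0$, $1$ and $\infty$. Moreover $|s-1|\le|x-y|/\delta(x)$. In polar coordinates the inner integral is thus at most
\[
C\,c_{d,\alpha}|\mathbb S^{d-1}|\Big(\frac1{2-\alpha}+\frac4\alpha\Big)\delta(x)^{-\alpha}.
\]
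With \eqref{nu} this proves \eqref{J}.

By Hardy's inequality, $\mathcal J\le C\gamma^2\Lambda\,\cE(\psi)$. Fix $\gamma=c/\sqrt\Lambda$, with $c$ so small that $\gamma\le\alpha/8$ and $\mathcal J\le\cE(\psi)/2$. Then \eqref{ims} gives
\[
\cE(\psi)\le2\int_D\psi\phi\le2\big(H\cE(\psi)\big)^{1/2}\Big(\int_D\phi^2\delta^\alpha\Big)^{1/2}.
\]
As $\phi^2\delta^\alpha\le(2h)^{2\gamma}R^{\alpha-2\gamma}$, we conclude that
\begin{equation}\label{energy}
\cE(\psi)\le4HR^\alpha(2h/R)^{2\gamma}|D| .
\end{equation}

\medskip\noindent
{\bf Step 2. Removing the layer.} Let $w_h=G_{D_h}1$ and $v=w-w_h\ge0$. By \eqref{green}, $w_h$ is the $\cE$-orthogonal projection of $w$ onto $\cF_{D_h}$. The function $w-\psi$ vanishes on $\{\delta\le2h\}$, so it lies in $\cF_{D_h}$. Hence
\[
\int v\,dy=\cE(w,v)=\cE(v)\le\cE(\psi).
\]
Let $x$ be the point in the statement. For $0<s\le\delta(x)/2$ we have $B(x,s)\subset D_h$, and the strong Markov property gives $v(x)=\E\,v(x+sY)$. Lemma \ref{Average} and \eqref{energy} yield
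\begin{equation}\label{layer}
\E_x[\sigma_D-\sigma_{D_h}]=v(x)\le4HR^\alpha(2R/\delta(x))^d(2h/R)^{2\gamma}.
\end{equation}

\medskip\noindent
{\bf Step 3. The clock.} For $t\le\sigma_D$ let $A_t=\int_0^t\delta(X_s)^{-\alpha}ds$. For $\varphi\ge0$ put
\[
Q\varphi=G_D(\delta^{-\alpha}\varphi),\qquad\|\varphi\|_*^2=\int_D\varphi^2\delta^{-\alpha}\,dy .
\]
If $\|\varphi\|_*<\infty$ and $v_m=G_D(\min\{\delta^{-\alpha},m\}\varphi)$, then \eqref{hardy} and \eqref{green} give
\[
\|v_m\|_*^2\le H\cE(v_m)\le H\|\varphi\|_*\|v_m\|_*<\infty.
\]
Letting $m\to\infty$ we get $\|Q\varphi\|_*\le H\|\varphi\|_*$. By the Markov property,
\begin{equation}\label{kac}
\E_y\int_0^{\sigma_D}\frac{A_t^k}{k!}\,dt=Q^kw(y)=Q^{k+1}(\delta^\alpha)(y).
\end{equation}
The integral of this function over $D$ is at most $\|\delta^\alpha\|_*\|Q^{k+1}(\delta^\alpha)\|_*\le H^{k+1}R^\alpha|D|$. Put
\[
F_\lambda(y)=\E_y\int_0^{\sigma_D}\one_{\{A_t>\lambda\}}\,dt,\qquad\lambda\ge0 .
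\]
Using $\one_{\{A_t>\lambda\}}\le e^{(A_t-\lambda)/2H}$ and summing over $k$, we obtain $\int F_\lambda\le2HR^\alpha|D|e^{-\lambda/2H}$.

Let $0<s\le\delta(x)/2$ and $\sigma=\sigma_{B(x,s)}$. Then $A_\sigma\le s^{-\alpha}\sigma$, which has the law of $\zeta$. On $\{A_\sigma\le\lambda\}$, the inequality $A_t>2\lambda$ forces $t>\sigma$ and $A_t-A_\sigma>\lambda$. Thus
\[
F_{2\lambda}(x)\le\E_x[\sigma_D^2]^{1/2}\,\PP(\zeta>\lambda)^{1/2}+\E\,F_\lambda(x+sY).
\]
By \eqref{moments} and Lemma \ref{Average},
\begin{equation}\label{clock}
F_{2\lambda}(x)\le2\kappa R^\alpha e^{-\lambda/4\kappa}+2HR^\alpha(2R/\delta(x))^de^{-\lambda/2H}.
\end{equation}

\medskip\noindent
{\bf Step 4. Counting steps.} If $y\in D_h$, then $\delta\le3r(y)$ on $B(y,r(y))$. So under $\PP_y$ we have $9A_{\cI(1)}\ge r(y)^{-\alpha}\cI(1)$, and the right side has the law of $\zeta$. The last bound in \eqref{moments} and the strong Markov property give
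\[
\E_x\big[e^{-9A_{\cI(n)}/2\kappa};\ \cI(n)<\sigma_{D_h}\big]\le(3/4)^n .
\]
Take $\lambda=\kappa n/50$. The event $E=\{\cI(n)<\sigma_{D_h},\ A_{\cI(n)}\le2\lambda\}$ then has probability at most $e^{9n/50}(3/4)^n\le e^{-n/10}$. On every path,
\[
\sigma_D-\cI(n)\le(\sigma_D-\sigma_{D_h})+\int_0^{\sigma_D}\one_{\{A_t>2\lambda\}}\,dt+\sigma_D\one_E .
\]
Consequently
\begin{equation}\label{split}
T_n(x)\le\E_x[\sigma_D-\sigma_{D_h}]+F_{\kappa n/25}(x)+2\kappa R^\alpha e^{-n/20}.
\end{equation}
By \eqref{kappa}, $\lambda/2H\ge n/(200\Lambda)$. Inserting \eqref{layer} and \eqref{clock} finishes the proof.
\end{proof}

The proof of \eqref{split} uses only admissibility. It also applies to $h=0$ and $r=\delta$, and then the first term vanishes.

\section{Approximation using random DNNs: the boundary data case}\label{S:g}

In Sections \ref{S:g}--\ref{S:Main} we suppose that Assumptions \ref{A} hold. Fix integers $J,n\ge1$ and $h\in(0,1)$, and take
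\[
r=\big(\Phi_{\dist}^{h/4}-h/4\big)_+ .
\]
Then $\delta-h/2\le r\le\delta$, so $r$ is $h$-admissible. For given $Y_1,\dots,Y_n$, each step of \eqref{wos} is an update as in Lemma \ref{Program}. Hence $x\mapsto\rho_k^x$, $k\le n$, is a DNN with at most $(dKn\ell(h))^C$ parameters. We put
\[
h_J=e^{-K\ell(2^{-J})^b},\qquad m_j=2K\,2^{-j}.
\]

\begin{prop}\label{Pg}
There are random DNNs $Z_0,\dots,Z_J$ and a number $B\le(dKn\ell(h))^C$ such that the following hold for $|x|<2K$.
\begin{enumerate}
\item Bounds: $|Z_j(x)|\le B2^{-j}$ and $\cP(Z_j)\le B2^{aj}$.
\item Bias:
\[
\Big|u_g(x)-\sum_{j=0}^J\E Z_j(x)\Big|\le(dK)^C\Big(2^{-J}+\big(h_J^{-\alpha}T_n(x)\big)^c\Big).
\]
\item Boundary values: if $z\in D^c$ and $|x-z|\le h_J$, then
\[
|u_g(x)-g(z)|\le(dK)^C\Big(2^{-J}+\big(h_J^{-\alpha}w(x)\big)^c\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Step 1. Levels.} Let $\varphi_0=\Phi^1_g$ and $\varphi_j=\Phi_g^{2^{-j}}-\Phi_g^{2^{1-j}}$ for $1\le j\le J$. By \eqref{Hg},
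\begin{equation}\label{level}
|\varphi_j(y)|\le m_j(1+|z|)^p\qquad\text{if }z\in D^c,\ |y-z|\le h_J .
\end{equation}
These networks are not controlled deep inside $D$, so we modify them there. Let $\pi$ be the projection onto $[-K,K]^d$, and put
\[
g_j(y)=\varphi_j(y)-\varphi_j(\pi y)+\clip_{m_j(2dK)^p}\big(\varphi_j(\pi y)\big).
\]
On the cube, $g_j$ is the clipped $\varphi_j$. By \eqref{level} the clipping is inactive at points of the cube with $\delta\le h_J$. Off the cube, $y$ and $\pi y$ lie in $D^c$, so $g_j(y)=\varphi_j(y)$. It follows that
\begin{equation}\label{gj}
|g_j(y)|\le m_j(2dK)^p(1+|y|)^p\qquad\text{on }\R^d,
\end{equation}
and that $\widetilde g:=\sum_{j\le J}g_j$ equals $\Phi_g^{2^{-J}}$ on $\{\delta\le h_J\}$.

\medskip\noindent
{\bf Step 2. Bias.} Let $E=\{|X_{\sigma_D}-X_{\cI(n)}|>h_J\}$. Lemma \ref{Exit} and the strong Markov property give $\PP_x(E)\le4dh_J^{-\alpha}T_n(x)$. Outside $E$,
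\[
|\widetilde g(X_{\cI(n)})-g(X_{\sigma_D})|\le2^{-J}(1+|X_{\sigma_D}|)^p.
\]
On $E$ we have $X_{\cI(n)}\in D$, so $|\widetilde g(X_{\cI(n)})|\le(dK)^C$. We bound $\E_x[|g(X_{\sigma_D})|;E]$ by H\"older's inequality with exponent $s=2\alpha/(\alpha+p)>1$. Since $ps<\alpha$, Lemma \ref{Exit} applies, and
\begin{equation}\label{biasg}
|u_g(x)-\E\,\widetilde g(\rho_n^x)|\le(dK)^C\Big(2^{-J}+\big(h_J^{-\alpha}T_n(x)\big)^{1-1/s}\Big).
\end{equation}
This also holds for $n=0$, where $T_0=w$. In the situation of (3) we have $|\widetilde g(x)-g(z)|\le2^{-J}(4K)^p$, so (3) follows.

\medskip\noindent
{\bf Step 3. Change of measure.} Let $W=\max_{k\le n}|Y_k|^p$. Then $W\ge1$ and $\overline W:=\E W\le Cn$. The walk moves only from points of $D$, and $r\le K$. Hence
\[
(1+|\rho_n^x|)^p\le(3K)^pW\qquad\text{for all }|x|<2K .
\]
Now draw $(Y_1,\dots,Y_n)$ from the law with density $W/\overline W$ relative to the original one, and put
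\[
Z_j(x)=\frac{\overline W}{W}\,g_j(\rho_n^x).
\]
The factor $\overline W/W$ does not depend on $x$, so $Z_j$ is a random DNN. Its mean at $x$ is the mean of $g_j(\rho_n^x)$ under the original law. Thus (2) is \eqref{biasg}, and (1) follows from \eqref{gj} and Lemma \ref{Program}.
\end{proof}

\section{Approximation using random DNNs: the source case}

\begin{prop}\label{Pf}
There are random DNNs $Z'_0,\dots,Z'_J$ that satisfy the bounds of Proposition \ref{Pg}(1) and
\[
\Big|u_f(x)-\sum_{j=0}^J\E Z'_j(x)\Big|\le3K^22^{-J}+KT_n(x),\qquad x\in\R^d .
\]
\end{prop}

\begin{proof}
Put $f_0=\clip_{m_0}(\Phi_f^1)$ and $f_j=\clip_{m_j}(\Phi_f^{2^{-j}}-\Phi_f^{2^{1-j}})$ for $1\le j\le J$. By \eqref{Hf} the clipping is inactive on $D$, so $|f-\sum_jf_j|\le2^{-J}$ there. Since $w\le3K^2$,
\[
\Big|u_f(x)-\sum_{j=0}^J\E_x\int_0^{\cI(n)}f_j(X_t)\,dt\Big|\le3K^22^{-J}+KT_n(x).
\]
Let $Y'$ be independent of the walk, with law $\kappa^{-1}\E_0\int_0^\zeta\one_{\{X_t\in\,\cdot\,\}}dt$. Scaling and the strong Markov property give, as in \cite[Section 6]{KOS},
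\[
\E_x\int_0^{\cI(n)}f_j(X_t)\,dt=\kappa\sum_{k=0}^{n-1}\E\big[r(\rho_k^x)^\alpha f_j\big(\rho_k^x+r(\rho_k^x)Y'\big)\big].
\]
Take $\Pi$ from Lemma \ref{Product}, independent of the rest, and define
\[
Z'_j(x)=\kappa K^\alpha m_j\sum_{k=0}^{n-1}\Pi\Big(\frac{r(\rho_k^x)}K,\ \frac{f_j(\rho_k^x+r(\rho_k^x)Y')}{m_j}\Big).
\]
Its mean is the right side of the previous identity, and $|Z_j'|\le24K^2nm_j$. The size bound follows from Lemma \ref{Program}.
\end{proof}

\section{Proof of the Main Result}\label{S:Main}

\noindent
{\bf Step 1. Choice of parameters.} We use Propositions \ref{Pg} and \ref{Pf}, together with $|u_f|\le Kw$. Choose first $J$ and then $\theta\in(0,h_J]$, both independent of $n$ and $h$, with
\[
2^J\le(dK)^C/\eps,\qquad\ell(\theta)\le(dK\ell(\eps))^C,
\]
so that for $|x|<2K$
\begin{align}
\Big|u(x)-\sum_{j=0}^J\E[Z_j(x)+Z_j'(x)]\Big|&\le\eps/4&&\text{if }T_n(x)\le\theta,\label{bias}\\
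|u(x)-g(z)|&\le\eps/4&&\text{if }w(x)\le\theta,\ z\in D^c,\ |x-z|\le\theta.\label{bdry}
\end{align}
Given $\eta\in(0,1)$, let
\[
\Sigma=\{x\in B(0,2K):\ \delta(x)\ge\eta/2\ \text{ or }\ w(x)\le\theta\}.
\]
Apply Theorem \ref{Walk} with $R=K$ and $\Lambda=dK$. For $\delta(x)\ge\eta/2$ its prefactor is at most $(dK)^C(4K/\eta)^d$. So there are $n$ and $h\le\eta/4$ with
\[
n+\ell(h)\le(dK\ell(\eps)\ell(\eta))^C
\]
such that $T_n\le\theta$ on $\{\delta\ge\eta/2\}$. As $T_n\le w$, we have $T_n\le\theta$ on all of $\Sigma$.

\medskip\noindent
{\bf Step 2. The multilevel average.} There is $B\le(dK\ell(\eps)\ell(\eta))^C$ such that $Z_j+Z'_j$ has at most $B2^{aj}$ parameters and is bounded by $B2^{-j}$ on $B(0,2K)$. For $\lambda\ge1$ put
\[
M_j=\big\lceil64\lambda(J+1)B^24^{-j}\eps^{-2}\big\rceil,\qquad
\Xi=\sum_{j=0}^J\frac1{M_j}\sum_{i=1}^{M_j}Z_{j,i},
\]
where the $Z_{j,i}$ are independent and $Z_{j,i}$ is a copy of $Z_j+Z'_j$. By Hoeffding's inequality and \eqref{bias},
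\begin{equation}\label{tail}
\PP\big(|\Xi(x)-u(x)|>\eps/2\big)\le2\exp\Big(-\frac{\eps^2}{32\sum_jB^24^{-j}/M_j}\Big)\le e^{-\lambda},\qquad x\in\Sigma .
\end{equation}
By Lemma \ref{Program} and the bound on $2^J$,
\begin{equation}\label{size}
\begin{aligned}
\cP(\Xi)\le Cd^2\sum_{j=0}^JM_jB2^{aj}&\le Cd^2\lambda(J+1)^2B^3\big(2^{aJ}+\eps^{-2}2^{(a-2)_+J}\big)\\
&\le\lambda\,(dK\ell(\eps)\ell(\eta))^C\,\eps^{-\max\{2,a\}}.
\end{aligned}
\end{equation}

\medskip\noindent
{\bf Step 3. Proof of (1).} By Lemma \ref{Exit}, $|u|\le M:=(dK)^C$ on $D$. On $D\setminus\Sigma$ we have $w>\theta$ and $\delta<\eta$. Hardy's inequality and $\cE(w)=\int w$ give
\[
|D\setminus\Sigma|\le\theta^{-2}\eta^\alpha\int_Dw^2\delta^{-\alpha}\le3K^3\theta^{-2}\eta^\alpha|D|.
\]
Choose $\eta$ and $\lambda$ by $3K^3\theta^{-2}\eta^\alpha=e^{-\lambda}=(\eps/8M)^q$. Then $\lambda+\ell(\eta)\le q(dK\ell(\eps))^C$. By \eqref{tail} and Fubini's theorem,
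\[
\E\,\frac1{|D|}\int_D|u-\clip_M\Xi|^q\,dx\le(\eps/2)^q+2(2M)^q(\eps/8M)^q\le\eps^q .
\]
So some realization of $\clip_M\Xi$ has the required accuracy. Its size is bounded by \eqref{size}.

\medskip\noindent
{\bf Step 4. Interior continuity.} Let $0<s\le1$ and $\delta(x),\delta(y)\ge s$, and take $S$ as in Lemma \ref{Average}. The strong Markov property gives $|u(x)-\E u(x+SY)|\le3Ks^\alpha$, and likewise at $y$.

Given $|Y|$, the points $x+SY$ and $y+SY$ are uniform on two balls of radius $s|Y|\ge s$. Their densities differ by at most $2d|x-y|/s$ in $L^1$, and $|u|\le(dK)^C|Y|^p$ on both balls. Therefore
\begin{equation}\label{cont}
|u(x)-u(y)|\le(dK)^C\big(s^\alpha+|x-y|/s\big).
\end{equation}

\medskip\noindent
{\bf Step 5. Proof of (2).} Choosing first $s\le\eta/2$ and then $\tau$ in \eqref{cont}, we find $\tau\le\eta/(2\sqrt d)$ with $\ell(\tau)\le(dK\ell(\eps)\ell(\eta))^C$ such that
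\begin{equation}\label{near}
y\in\Sigma\quad\text{and}\quad|u(x)-u(y)|\le\eps/2\qquad\text{whenever }|y-x|\le\tau\sqrt d,
\end{equation}
for every $x$ with $\delta(x)\ge\eta$. The set $\Sigma\cap\tau\mathbb Z^d$ has at most $(5K/\tau)^d$ points. Take $\lambda=1+d\log(5K/\tau)$. By \eqref{tail} and a union bound, some realization of $\Xi$ is within $\eps/2$ of $u$ at all these points. Apply Lemma \ref{Median} to it. The resulting $\Psi$ satisfies $|\Psi(x)-u(x)|\le\eps$ at every $x\in\overline D$ for which \eqref{near} holds. By \eqref{size} it has the stated size.

\medskip\noindent
{\bf Step 6. Proof of (3).} Use Step 5 with $\eta=\frac12(\theta/K)^K$, for which $\ell(\eta)\le(dK\ell(\eps))^C$. It remains to check \eqref{near} for $x\in\overline D$ with $\delta(x)<\eta$. Let $z$ be a nearest point of $D^c$ to $x$, and let $|y-x|\le\tau\sqrt d$. Both $x$ and $y$ are within $2\eta\le\theta$ of $z$, so
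\[
\max\{w(x),w(y)\}\le K(2\eta)^{1/K}=\theta.
\]
Hence $y\in\Sigma$, and \eqref{bdry} gives $|u(x)-u(y)|\le\eps/2$. This completes the proof of Theorem \ref{Main}. \qed

\section{Domains that satisfy the hypotheses}

\subsection{Proof of Theorem \ref{Geo}(1)}
Put $s=1/(8L)$.

\medskip\noindent
{\bf Step 1. A local inequality.} Let $U=D\cap B(x_0,s)$ be nonempty. We claim that there is a unit vector $e$ with
\begin{equation}\label{ray}
x+te\notin U\qquad\text{for all }x\in U,\ t\ge2L\delta(x).
\end{equation}
If $\delta(x_0)\ge2s$, then $\delta\ge s$ on $U$ and any $e$ works. Otherwise there is $z\in\partial D$ with $|z-x_0|<2s$, and we take $e$ from \eqref{lip}. A nearest boundary point $y$ of $x\in U$ satisfies $|y-z|<6s<1/L$. So $x+te\in B(y+te,t/L)\subset D^c$ for $L\delta(x)<t\le1/L$. For $t>1/L$ the point $x+te$ is outside $B(x_0,s)$. This proves \eqref{ray}.

A compactly supported Lipschitz function $\varphi$ on $\R$ that vanishes on $[t^*,\infty)$ satisfies
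\[
\int_{-\infty}^{t^*}\frac{\varphi(t)^2}{(t^*-t)^\alpha}\,dt\le C\int_\R|\xi|^\alpha|\widehat\varphi(\xi)|^2d\xi .
\]
For $\alpha<2$ this is \eqref{killing} in dimension one, and for $\alpha=2$ it is the classical Hardy inequality. Let $v$ be Lipschitz and vanish outside $U$. Apply the inequality on each line parallel to $e$ that meets $U$, with $t^*$ the supremum of the parameters of the points of $U$ on that line. By \eqref{ray}, $t^*-t\le2L\delta$ at these points. Integration over the lines gives
\begin{equation}\label{local}
\int_Dv^2\delta^{-\alpha}\le CL^\alpha\int|\xi\cdot e|^\alpha|\widehat v(\xi)|^2d\xi\le CL^\alpha\cE(v).
\end{equation}

\medskip\noindent
{\bf Step 2. Averaging over the center.} Let $\chi$ be the multiple of $(s-|x|)_+$ with $\|\chi\|_2=1$. Then $\|\nabla\chi\|_2^2=(d+1)(d+2)/(2s^2)$, so $\cE(\chi)\le\|\nabla\chi\|_2^\alpha\le C(dL)^\alpha$. For $v\in C_c^\infty(D)$, Plancherel's theorem in the variable $x_0$ gives
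\[
\int\cE\big(v\,\chi(\cdot-x_0)\big)\,dx_0=\iint|\xi+\xi'|^\alpha|\widehat v(\xi)|^2|\widehat\chi(\xi')|^2d\xi\,d\xi'\le2\cE(v)+2\cE(\chi)\|v\|_2^2 .
\]
By Lemma \ref{Schur} with $V=1$, $\|v\|_2^2\le\kappa R^\alpha\cE(v)$. Apply \eqref{local} to $v\,\chi(\cdot-x_0)$ and integrate in $x_0$. With \eqref{kappa} we obtain
\[
\cH(D)\le CL^\alpha\big(1+(dL)^\alpha\kappa R^\alpha\big)\le C(L^2R\sqrt d)^\alpha .
\]
This proves part (1). \qed

\subsection{Proof of Theorem \ref{Geo}(2)}
We use $A_t$, $Q$ and $F_\lambda$ from Section \ref{S:Walk}.

\medskip\noindent
{\bf Step 1. The bound $Q1\le CM$.} By the Ikeda--Watanabe formula \cite{IW}, the quantity $\E_x\int_0^{\sigma_D}\nu(D^c-X_t)\,dt$ is the probability of leaving $D$ by a jump from a point of $D$. In particular it is at most $1$.

If $D$ is convex, $D^c$ contains a half-space at distance $\delta(x)$ from $x$. By \eqref{nu}, $\nu(D^c-x)\ge c\delta(x)^{-\alpha}$, so $Q1\le C$.

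In the exterior ball case, write $\delta=\delta(x)$ and let $x+\delta e$ be a nearest boundary point. The exterior ball there is tangent to $B(x,\delta)$, so its center is $x+(\varrho+\delta)e$. It contains $x+y$ whenever $y\cdot e\ge2\delta$ and $|y|^2\le2\varrho\delta$. By \eqref{nu} and Young's inequality,
\[
\nu(D^c-x)\ge c\delta^{-\alpha}-C(d/\varrho)^{\alpha/2}\delta^{-\alpha/2}\ge\tfrac c2\delta^{-\alpha}-C(d/\varrho)^\alpha .
\]
Hence $Q1\le C+C(d/\varrho)^\alpha\kappa R^\alpha\le CM$.

In the third case $\sigma_D=\cI(N)$ for the walk with $r=\delta$. On a ball contained in $D$, the function $\delta$ dominates the distance to the complement of that ball. By the convex case, each step adds at most $C$ to the conditional mean of $A$. So $Q1(x)=\E_x[A_{\sigma_D}]\le C\,\E_x[N]$.

In all three cases Lemma \ref{Schur} gives $\cH(D)\le CM$.

\medskip\noindent
{\bf Step 2. Boundary decay.} Step 1 gives $Q^kw\le(CM)^k\kappa R^\alpha$. By \eqref{kac}, $F_\lambda\le2\kappa R^\alpha e^{-c\lambda/M}$ everywhere. For $r=\delta$, \eqref{split} with $h=0$ and \eqref{kappa} now yield
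\[
T_n\le CR^\alpha e^{-cn/(dM)}.
\]
Also $\delta(\rho_k^x)\le\delta(x)\prod_{i\le k}(1+|Y_i|)$ and $\delta^\alpha\le R^{\alpha/2}\delta^{\alpha/2}$. So, for some $C_1=C_1(\alpha)>0$,
\[
\E_x[\cI(n)]=\kappa\sum_{k<n}\E\,\delta(\rho_k^x)^\alpha\le CR^\alpha(\delta(x)/R)^{\alpha/2}e^{C_1n}.
\]
Take $n=\lfloor\frac\alpha{4C_1}\log(R/\delta(x))\rfloor$ and add the two bounds. This gives
\[
w(x)\le CR^\alpha(\delta(x)/R)^{c/(dM)}.
\]
Since $\delta\le R$ and $R\ge1$, the right side is at most $K\delta(x)^{1/K}$ when $K\ge C(dM+R^\alpha)$. \qed

\subsection{The assumptions on a convex domain}
In \cite{V} the distance network is accurate only on $D$, and the network for $g$ only on $D^c$. On convex domains this is enough.

\begin{prop}\label{Convex}
Let $D$ be convex with $B(0,1/K)\subset D$, let $g$ be $K$-Lipschitz, and let $p\ge1$. Suppose that Assumptions \ref{A} hold, except that \eqref{HD} is known only for $x\in D$ and \eqref{Hg} only for $y=z$. Then they hold in full with $(dK)^C$ and $b+1$ in place of $K$ and $b$.
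\end{prop}
\begin{proof}
Fix $t\in(0,1]$ and put $s=t/(2K)$. Let $z\in D^c$ and $|y-z|\le s/(4K)$. The point $z$ is a convex combination of $(1+s)y$ and $\frac{1+s}s(z-y)\in D$, so $(1+s)y\notin D$. Also $|(1+s)y-z|\le s(1+|z|)$. Hence
\[
|\Phi_g^{t/8}((1+s)y)-g(z)|\le t(1+|z|)^p,
\]
which gives \eqref{Hg}.

For \eqref{HD} it suffices to treat $x\in[-K,K]^d$. Put $\vartheta=1-1/(4dK^2)$ and $x_k=(1-\vartheta^k)x$, so that $|x_{k+1}-x_k|\le\vartheta^k/(4K)$. Let $m$ be the least integer with $dK\vartheta^m\le t/2$. Let $\varphi$ be the distance network with accuracy $\vartheta^m/(4K)$ on $D$, and put
\[
\mu(x)=\min_{0\le k\le m}K\vartheta^{-k}\varphi(x_k).
\]
If $x\in D$, convexity gives $\delta(x_k)\ge\vartheta^k/K$, so $\mu(x)\ge3/4$. If $\mu(x)>1/2$, then $x_k\in D$ implies $\delta(x_k)>\vartheta^k/(4K)$ and hence $x_{k+1}\in D$. Starting from $x_0=0$ we get $x_m\in D$, and so $|\varphi(x_m)-\delta(x)|\le t$. It follows that
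\[
\big(\min\{\varphi(x_m),\,4K(\mu(x)-\tfrac12)\}\big)_+
\]
is within $t$ of $\delta(x)$ on the whole cube. Since $m\le(dK)^C\ell(t)$, it is a DNN with at most $(dK)^C\ell(t)^{b+1}$ parameters.
\end{proof}

\section{Lower bounds}

In this section $\alpha\in(0,2)$ and $u=w$. Both constructions hide exponentially many bits at a scale so fine that Assumptions \ref{A} allow the distance network to store them all.

\subsection{Two facts about networks}
First, on any $n\ge2$ points and for any threshold $\beta$,
\begin{equation}\label{count}
\text{the DNNs with $\cP(\Psi)\le P$ produce at most $n^{CP^2}$ patterns $\one_{\{\Psi<\beta\}}$.}
\end{equation}
Indeed, there are at most $2^P$ choices of hidden layer dimensions. A class described by $k$ real parameters and evaluated by $m$ arithmetic operations and comparisons has VC dimension $O(km)$ \cite{GJ}. So each architecture has VC dimension $O(P^2)$, and \eqref{count} follows from Sauer's lemma.

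Second, the Euclidean norm on $\R^d$ is computed with relative error $t$ by a DNN of size $(d\ell(t))^C$. This is the folding construction of \cite{BN}. A planar vector with argument in $[0,\vartheta]$ is rotated by $-\vartheta/2$, and its second coordinate is replaced by its absolute value. This preserves the norm and halves $\vartheta$, so the first coordinate converges geometrically to the norm. One then adds one coordinate at a time.

\subsection{Proof of Theorem \ref{Lower}(1)}
Let $n=2^d$ and $O_z=z+(0,1)^d$ for $z\in\{-1,0\}^d$. Let $k\ge n$, and let $\Gamma_z$ be the set of centers of the dyadic cubes of side $2^{-k}$ in $O_z$. Put $s_1=2^{-k-2}$ and let $0<s_0<s_1$. For $\omega=(\omega_z)\in\{0,1\}^n$ define the domain
\[
D_\omega=(-1,1)^d\setminus\bigcup_z\bigcup_{y\in\Gamma_z}\overline{B(y,s_{\omega_z})}.
\]

\medskip\noindent
{\bf Step 1. The distance networks.} We have $\delta\le\sqrt d\,2^{-k}$, so the zero network serves for $t\ge\sqrt d\,2^{-k}$. For smaller $t$ we have $n\le k\le2\ell(t)$, and on $[-1,1]^d$ we use
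\[
\delta(x)=\Big(\min\Big\{1-|x|_\infty,\ \min_z\big(\dist(x,\Gamma_z)-s_{\omega_z}\big)\Big\}\Big)_+ .
\]
Here $\dist(x,\Gamma_z)$ is the norm of the vector of distances from the $x_i$ to arithmetic progressions with $2^k$ terms. Each of these distances is computed by $k+1$ maps of the form $s\mapsto|s-s'|$. The total size is at most $(d\ell(t))^C$, for all $k$, $s_0$ and $\omega$.

\medskip\noindent
{\bf Step 2. The solution records $\omega$.} Let $O'=[\frac1{4d},1-\frac1{4d}]^d$, so that $|O'|\ge1/2$, and let $\beta=\kappa(4d)^{-\alpha}$.

Suppose $\omega_z=1$. Then $\nu(D_\omega^c-x)\ge c_d2^{k\alpha}$ on $O_z$, with $c_d>0$ independent of $k$. By \eqref{killing} and $\cE(w)=\int w$, we get $\int_{O_z}w^2\le C_d2^{-k\alpha}$. The holes in $O_z$ have total volume at most $2^{-d}$.

Suppose $\omega_z=0$. Then $w$ dominates the mean exit time from $O_z\cap D_\omega$. Points are polar for $X$, so as $s_0\downarrow0$ this function increases, off $\Gamma_z$, to the mean exit time from $O_z$. The latter is at least $\beta$ on $z+O'$.

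For large $d$ we can therefore choose $k$, and then $s_0$, so that the following holds for all $\omega$ and $z$. Outside a subset of $z+O'$ of volume $1/100$, every point of $z+O'$ lies in $D_\omega$, and satisfies $w\le\beta/4$ if $\omega_z=1$ and $w\ge3\beta/4$ if $\omega_z=0$.

\medskip\noindent
{\bf Step 3. Counting.} Suppose that each $\omega$ has a DNN $\Psi_\omega$ with at most $P$ parameters and normalized $L^1$ error at most $\beta/400$. Then $|w-\Psi_\omega|\ge\beta/4$ only on a subset of $D_\omega$ of volume at most $n/100$. For $\xi$ uniform in $O'$, the pattern $(\one_{\{\Psi_\omega(z+\xi)<\beta/2\}})_z$ thus differs from $\omega$ in at most $n/25$ places on average.

By Markov's inequality there is $\xi$ such that at least half of all $\omega$ are within Hamming distance $n/4$ of their pattern. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. So \eqref{count} gives $n^{CP^2}\ge e^{n/8}/2$, and $P\ge e^{cd}$. Since $\beta/400\ge d^{-C}$, one of the $D_\omega$ can be taken as $D'$. \qed

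\subsection{Proof of Theorem \ref{Lower}(2)}
Write $x=(x',x_d)$ and $x'=(x_1,x'')$. Let $n=\lfloor e^{d/40000}\rfloor$ and $h=e^{-n}$. For $1\le j\le n$ put $s_j=j/(2n)$ and $z_j=(s_j,0,h)$. Define a cylinder, a wedge and $n$ cones by
\begin{gather*}
\Omega=\{|x'|<1,\ -1<x_d<5\},\qquad S_0=\{x_d\le-|x''|/2\},\\
S_j=\{x_d\le h-|x'-z_j'|\}.
\end{gather*}
For $\omega\in\{0,1\}^n$ let
\[
D_\omega=\Omega\setminus\Big(S_0\cup\bigcup_{\omega_j=1}S_j\Big)\subset B(0,6).
\]

\medskip\noindent
{\bf Step 1. Geometry.} The set $D_\omega$ is the part of $\Omega$ above the graph of a $1$-Lipschitz function that is at most $h$. It is star-shaped with respect to every $y\in B(o,1/2)$, where $o=(0,\dots,0,4)$. Indeed, if $x\in D_\omega$ has $x_d\le1$, then $y_d-x_d>|y'-x'|$. If $x_d>1$, the segment from $x$ to $y$ stays above height $1$.

Consequently, for $y,z\in\partial D_\omega$ with $|y-z|<1/4$ and $s>0$,
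\[
B\big(y+s(z-o),s/4\big)\subset y+s\big(y-B(o,1/2)\big)\subset D_\omega^c .
\]
As $|z-o|\le6$, the domain $D_\omega$ is $24$-Lipschitz.

\medskip\noindent
{\bf Step 2. The distance networks.} For $m>0$, the distance from $(y,s)$ to the cone $\{s\le-m|y|\}$ is the norm of the planar vector
\[
(1+m^2)^{-1/2}\big((s+m|y|)_+,\ (ms-|y|)_+\big).
\]
So the distances to $\Omega^c$ and to each $S_j$, $j\ge0$, have DNNs with accuracy $t$ on $[-6,6]^d$ and size $(d\ell(t))^C$. The function $\delta$ is the minimum of the relevant distances. Each cone lies within distance $h$ of $S_0$, so the cones may be ignored when $t\ge2h$. When $t<2h$ we have $n\le\ell(t)$, and we include them. Thus Assumptions \ref{A} hold.

\medskip\noindent
{\bf Step 3. The solution records $\omega$.} If $\omega_j=1$, then $z_j$ is a boundary point with an exterior cone. It is therefore regular, and $w(x)\to0$ as $x\to z_j$.

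If $\omega_j=0$, we claim that $w(z_j)\ge\kappa/8$. The function
\[
\psi(x)=2x_d+|x''|-|x_1-s_j|
\]
is $3$-Lipschitz, $\psi(z_j)=2h$, and $\psi\le0$ on $S_0$. On $S_i$ with $i\ne0,j$,
\[
\psi(x)\le2h-|x_1-s_i|-|x_1-s_j|\le2h-\tfrac1{2n}<0 .
\]
Run the WoS from $z_j$ with radius $\psi_+/3$. Its balls lie in $\{\psi>0\}$. A step from $x$ has the form $s\Theta$, where $s\ge\psi(x)/3$ and $\Theta$ is uniform on the sphere. Call the step \emph{good} if
\[
|\Theta_1|\le\tfrac1{100},\qquad|\Theta_d|\le\tfrac1{100},\qquad|\Theta''\cdot x''|\le\tfrac1{100}|x''|.
\]
The spherical cap bound $\PP(|\Theta\cdot e|>t)\le2e^{-dt^2/2}$ shows that, given the past, a step fails to be good with probability at most $6e^{-d/20000}$. For large $d$, the first $100n$ steps are all good with probability at least $7/8$.

Suppose $\psi(x)>0$ and $\psi(x)\ge|x''|/2$, as is the case at $z_j$. Then $|x''|\le6s$, and a good step satisfies
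\[
|x''+s\Theta''|^2\ge|x''|^2-0.02\,s|x''|+0.9998\,s^2\ge(|x''|+s/15)^2 .
\]
The other two terms of $\psi$ change by at most $3s/100<s/30$ in total. So $\psi$ increases by at least half of the increase of $|x''|$, and hence by at least $s/30\ge\psi(x)/90$. In particular both inequalities assumed on $\psi$ persist.

After $100n$ good steps we have $\psi\ge2h(91/90)^{100n}\ge2$. On the other hand $\psi<2$ on $B(z_j,1/2)\subset\Omega$. So with probability at least $7/8$ the process stays in $\{\psi>0\}$ until it leaves this ball, and then $\sigma_{D_\omega}\ge\sigma_{B(z_j,1/2)}$. The Cauchy--Schwarz inequality and $\E\zeta^2\le2\kappa^2$ give
\[
w(z_j)\ge2^{-\alpha}\big(\kappa-(2\kappa^2/8)^{1/2}\big)\ge\kappa/8 .
\]

\medskip\noindent
{\bf Step 4. Counting.} Suppose that each $\omega$ has a DNN $\Psi_\omega$ with at most $P$ parameters and $\sup_{D_\omega}|w-\Psi_\omega|\le\kappa/20$. By Step 3 and the continuity of $\Psi_\omega$, we have $\Psi_\omega(z_j)<\kappa/16$ exactly when $\omega_j=1$. So \eqref{count} gives $n^{CP^2}\ge2^n$, and $P\ge e^{cd}$. Since $\kappa/20\ge d^{-C}$, one of the $D_\omega$ can be taken as $D''$. \qed

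\end{document}
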